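# The Douglas-Rachford algorithm for isometries with prescribed rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend global convergence of the Douglas-Rachford scheme from a sphere and a line to the problem of completing a strict contraction $H$ to a matrix with $k$ orthonormal columns. For every $k$, the scheme converges linearly from every initial point whose free block has rank $k$, provided the singular values of $H$ satisfy an explicit inequality. The inequality always holds when $k=1$ or when $H$ has norm at most $3/4$. For an arbitrary strict contraction the same conclusion holds if finitely many steps are shortened by a simple rule.

## 1 Introduction

Projection and reflection methods are routinely applied to orthogonality constraints, for instance in the design of tight frames [14] and in the search for Hadamard matrices [2]. The convex theory of the Douglas-Rachford scheme [12] does not cover such constraints, and the non-convex results of Hesse and Luke [11] and Phan [13] are local.

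The model global result concerns a single unit vector. Borwein and Sims [8] studied the unit sphere and a line at distance $h$ from its centre. They proved local convergence for $0\le h<1$ and global convergence for $h=0$. They conjectured that for every $h<1$ the scheme converges from all points off a singular hyperplane. Aragón Artacho and Borwein [1] found an explicit region of convergence for $h=1/\sqrt2$, and Benoist [5] proved the conjecture by constructing a Lyapunov function. Giladi [10] deduced robust stability from that function, and Dao and Tam [9] extended the method to a hyperplane and the graph of a suitable real-valued function. Global results are also known when one set is a half-space [3]. On the other hand, periodic orbits appear when the circle is replaced by an ellipse [7].

Here we replace the unit vector by $k$ orthonormal vectors. The sphere becomes the Stiefel manifold, which in the real case has codimension $k(k+1)/2$. The line becomes the set of matrices in which a block of rows is prescribed to equal $H$. Let $h$ and $m$ be the largest and smallest of the $k$ singular values of $H$. Suppose that $h<1$ and that the free block of the initial point has rank $k$. We prove the following, in real or complex Hilbert space.

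* The Douglas-Rachford scheme converges to a feasible point, with asymptotic linear rate at most $h$, provided
$$\frac1{1-h^2}-\frac1{1-m^2}\;<\;\omega(h):=\frac{2}{(1+h)^2}\log\frac{2}{1-h}. \tag{1.1}$$
This covers every $H$ with $h\le 3/4$, and every $H$ for which the left side is at most $1$ (Theorem 1).
* Without (1.1), the same is true if each step is scaled by $\min\{1,2\mu\}$, where $\mu$ is the smallest singular value of the current iterate. Only finitely many steps are altered, and we bound their number. An explicit range of constant relaxations also gives linear convergence (Theorem 2).

The rank condition is necessary (Section 6), so these results identify the basin of attraction exactly. For $k=1$ the left side of (1.1) vanishes, and Theorem 1 contains the theorems of Borwein and Sims and of Benoist for $h<1$. We know of no earlier global result for this problem when $k\ge2$. We do not settle whether the unaltered scheme converges globally when (1.1) fails.

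### 1.1 Preliminaries

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\mathcal Y\oplus\mathcal Z$ be an orthogonal sum of Hilbert spaces over $\mathbb F$ with $\dim\mathcal Y\ge k$. We work in the real Hilbert space of linear maps
$$X=(Y,Z):\mathbb F^k\longrightarrow\mathcal Y\oplus\mathcal Z,$$
with inner product $\operatorname{Re}\operatorname{tr}(X^*X')$ and norm $\|\cdot\|$. In finite dimensions $X$ is a matrix with $k$ columns, whose rows are divided into the blocks $Y$ and $Z$. We write $|v|$ for the norm of a vector and $\operatorname{herm}M:=(M+M^*)/2$.

Given $H:\mathbb F^k\to\mathcal Z$, our two sets are
$$S:=\{X: X^*X=I\},\qquad L:=\{(Y,Z):Z=H\}.$$
Put
$$h:=\max_{|v|=1}|Hv|,\qquad m:=\min_{|v|=1}|Hv|,\qquad C:=I-H^*H,\qquad \widehat H:=(0,H).$$
The feasible set $S\cap L=\{(Y,H):Y^*Y=C\}$ is non-empty exactly when $h\le1$.

An injective $X$ has the polar decomposition
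$$X=U\rho,\qquad \rho:=(X^*X)^{1/2},\qquad U=(J,W)\in S.$$
We denote the smallest eigenvalue of $\rho$ by $\mu(X)$. It is classical that $U$ is the unique closest point of $S$ to $X$. Indeed, for $U'\in S$,
$$\|X-U'\|^2-\|X-U\|^2=\operatorname{tr}\big(\rho\,(U-U')^*(U-U')\big).$$
Thus $P_S(X)=X\rho^{-1}$, while $P_L(Y,Z)=(Y,H)$. With the reflections $R_S:=2P_S-I$ and $R_L:=2P_L-I$, the *Douglas-Rachford operator* is
$$T(X):=\tfrac12\big(R_LR_S(X)+X\big)=(J,\;Z+H-W).$$
Throughout we use the abbreviations
$$N:=\rho-I,\qquad D:=W-H,\qquad E:=X-T(X)=(JN,\;D). \tag{1.2}$$

For $0<\lambda\le1$ let $T_\lambda(X):=X-\lambda E$. The iteration $X_{n+1}=T_{\lambda_n}(X_n)$ reads
$$Y_{n+1}=Y_nM_n,\qquad M_n:=(1-\lambda_n)I+\lambda_n\rho_n^{-1}, \tag{1.3}$$
$$Z_{n+1}=Z_n-\lambda_n\big(Z_n\rho_n^{-1}-H\big), \tag{1.4}$$
where $\rho_n=(Y_n^*Y_n+Z_n^*Z_n)^{1/2}$. The name *Douglas-Rachford scheme* always refers to the case $\lambda_n\equiv1$.

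Each $M_n$ is positive definite, so the open dense set
$$\Omega:=\{(Y,Z): Y\text{ is injective}\}$$
is invariant, and all iterates of a point of $\Omega$ are defined. We call the complement of $\Omega$ the *singular set*. In finite dimensions it has measure zero.

**Example 1** (the sphere and a line)**.** If $\mathbb F=\mathbb R$ and $k=\dim\mathcal Y=1$, then $S$ is the unit sphere and $L$ is a line at distance $h$ from the origin. With $\lambda_n\equiv 1$, (1.3) and (1.4) are the recurrence of [8], and $\Omega$ is the union of two open half-spaces. $\Diamond$

**Example 2** (tight frames)**.** In finite dimensions, $X\in S$ says that the rows of $X$ form a Parseval frame for $\mathbb F^k$. So the problem is to complete the rows of $H$ to such a frame. As in Example 1 the solutions are explicit, and the interest lies in the dynamics. The matrices $Y_n^*Y_n$, $\rho_n$ and $H^*H$ generally do not commute, so the iteration cannot in general be diagonalized into $k$ copies of Example 1. $\Diamond$

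## 2 A Lyapunov function when $0\le h<1$

Our starting point is an identity, valid for every $H$, in which the block $Z-H$ is weighted both on the right and on the left. Each weight produces a cross term of indefinite sign, and the two cross terms cancel.

**Proposition 1.** *Let $A$ on $\mathbb F^k$ and $B$ on $\mathcal Z$ be bounded positive self-adjoint operators with $BH=HA$, and set*
$$Q(X):=\|YA^{1/2}\|^2+\|(Z-H)A^{1/2}\|^2+\|B^{1/2}(Z-H)\|^2.$$
*Then for injective $X$ and $0<\lambda\le 1$,*
$$Q(X)-Q(T_\lambda X)=\lambda(2-\lambda)\|EA^{1/2}\|^2+\lambda\operatorname{tr}\big(D^*BD\,(2\rho-\lambda I)\big)+2\lambda\operatorname{Re}\operatorname{tr}(ACN).$$

*Proof.* We have $Q(X)=q(X-\widehat H,X-\widehat H)$ for the symmetric real bilinear form
$$q\big((Y,Z),(Y',Z')\big):=\operatorname{Re}\operatorname{tr}\big(AY^*Y'+AZ^*Z'+Z^*BZ'\big).$$
Put $F:=(J,WN)$. By (1.2), $X-\widehat H=E+F$ and $T_\lambda X-\widehat H=(1-\lambda)E+F$. Hence
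$$Q(X)-Q(T_\lambda X)=\lambda(2-\lambda)\,q(E,E)+2\lambda\, q(E,F).$$
Here $q(E,E)=\|EA^{1/2}\|^2+\operatorname{tr}(D^*BD)$, and
$$q(E,F)=\operatorname{Re}\operatorname{tr}\big(A(J^*J+D^*W)N\big)+\operatorname{Re}\operatorname{tr}(D^*BWN).$$
From $J^*J+W^*W=I$ and $BH=HA$ we get
$$J^*J+D^*W=I-H^*W=C-H^*D,\qquad D^*BW=D^*BD+D^*HA.$$
Taking adjoints shows that $\operatorname{Re}\operatorname{tr}(D^*HAN)=\operatorname{Re}\operatorname{tr}(AH^*DN)$. Therefore
$$q(E,F)=\operatorname{Re}\operatorname{tr}(ACN)+\operatorname{tr}(D^*BDN).$$
The result follows because $(2-\lambda)I+2N=2\rho-\lambda I$. $\square$

For the rest of this section and the next, assume $h<1$ and take
$$A:=(I-H^*H)^{-1},\qquad B:=(I-HH^*)^{-1},\qquad \alpha:=\frac1{1-m^2},\qquad\beta:=\frac1{1-h^2}.$$
Then $BH=HA$, $AC=I$, $A\ge\alpha I\ge I$ and $0\le B\le\beta I$. For $X\in\Omega$ define
$$V(X):=Q(X)-\log\det(AY^*Y)-k. \tag{2.1}$$
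Let $\psi(t):=t-1-\log t$. This function is convex and non-negative on $(0,\infty)$, and $\psi(t)\to0$ only if $t\to1$. We may write
$$V(X)=\operatorname{tr}\psi\big(A^{1/2}Y^*YA^{1/2}\big)+\|(Z-H)A^{1/2}\|^2+\|B^{1/2}(Z-H)\|^2. \tag{2.2}$$
So $V\ge0$, with equality exactly on $S\cap L$.

**Remark 1** (origins)**.** The idea of a Lyapunov function that combines a quadratic term with a logarithmic barrier at the singular set is Benoist's [5]; see also [9, 10]. The function $V$ differs from his even when $k=1$. The first term of (2.2) is the well-known log-determinant divergence, or Stein loss, between $Y^*Y$ and $C$. $\Diamond$

Let $v_1,\dots,v_k$ be an orthonormal basis with $\rho v_j=\mu_jv_j$, and put $d_j:=Dv_j$.

**Corollary 1.** *For $X\in\Omega$ and $0<\lambda\le1$,*
$$V(X)-V(T_\lambda X)=\lambda(2-\lambda)\|EA^{1/2}\|^2+\sum_{j=1}^k\Big(\lambda(2\mu_j-\lambda)\langle d_j,Bd_j\rangle+\varphi_\lambda(\mu_j)\Big), \tag{2.3}$$
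*where*
$$\varphi_\lambda(t):=2\lambda(t-1)+2\log\Big(1-\lambda+\frac\lambda t\Big)\;\ge\;2\lambda\psi(t).$$

*Proof.* In Proposition 1 we now have $\operatorname{tr}(ACN)=\sum_j(\mu_j-1)$. By (1.3), one step adds $2\sum_j\log(1-\lambda+\lambda/\mu_j)$ to $\log\det (Y^*Y)$. This gives (2.3). Concavity of the logarithm gives $\log(1-\lambda+\lambda/t)\ge-\lambda\log t$, which is the stated inequality. $\square$

Only singular values below $\lambda/2$ can contribute negative terms to (2.3), and there the logarithm works in our favour. To quantify this, define
$$r(X):=\operatorname{tr}\psi(\rho)+\|D\|^2,\qquad \lambda_*:=\frac{2\alpha+\omega(h)}{\alpha+\beta}.$$
Condition (1.1) says precisely that $\lambda_*>1$.

**Proposition 2.** *Let $X\in\Omega$, $0<\lambda\le1$ and $\Delta:=V(X)-V(T_\lambda X)$.*

(a) *If $\lambda\le2\mu(X)$, then $\Delta\ge\lambda\, r(X)$.*

(b) *If $\lambda<\lambda_*$, then $\Delta\ge\lambda\gamma\min\{1,r(X)\}$, where $\gamma:=\min\{1,\lambda_*-\lambda\}$.*

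(c) *If $\lambda=2\mu(X)$, then $\Delta\ge2\log2-1>1/3$.*

*Proof.* Since $\|EA^{1/2}\|^2\ge\alpha\|D\|^2=\alpha\sum_j|d_j|^2$, Corollary 1 gives $\Delta\ge\lambda\sum_jt_j$, where
$$t_j:=2\psi(\mu_j)+(2-\lambda)\alpha|d_j|^2+(2\mu_j-\lambda)\langle d_j,Bd_j\rangle.$$
Put $r_j:=\psi(\mu_j)+|d_j|^2$, so that $r(X)=\sum_jr_j$. If $2\mu_j\ge\lambda$ then $t_j\ge r_j$. This proves (a).

For (b) it suffices to show that $t_j\ge\gamma\min\{1,r_j\}$ for each $j$, and we may suppose $2\mu_j<\lambda$. Using $B\le\beta I$,
$$t_j\ge2\psi(\mu_j)+\big(2\alpha-\lambda(\alpha+\beta)+2\beta\mu_j\big)|d_j|^2 .$$
As $W$ is a contraction, $|d_j|\le1+h$. So $|d_j|^2=\theta\delta$ with $\delta:=(1+h)^2$ and $0\le\theta\le1$. Since $1+\beta\delta=2/(1-h)$,
$$\psi(\mu_j)+\beta\delta\mu_j=\psi\big((1+\beta\delta)\mu_j\big)+\log(1+\beta\delta)\ge\tfrac12\,\delta\,\omega(h).$$
Consequently,
$$\begin{aligned}
t_j&\ge2(1-\theta)\psi(\mu_j)+\theta\delta\big(\omega(h)+2\alpha-\lambda(\alpha+\beta)\big)\\
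&=2(1-\theta)\psi(\mu_j)+(\alpha+\beta)(\lambda_*-\lambda)|d_j|^2\\
&\ge2(1-\theta)\psi(\mu_j)+2\gamma|d_j|^2 .
\end{aligned}$$
If $\theta\le1/2$, the last expression is at least $\gamma r_j$. If $\theta>1/2$, then $|d_j|^2>1/2$ and it is at least $\gamma$. This proves (b).

In case (c) every term of (2.3) is non-negative, and one of them is
$$\varphi_\lambda(\lambda/2)=\lambda^2-2\lambda+2\log(3-\lambda)\ge-1+2\log2. \qquad\square$$

## 3 Global convergence when $0\le h<1$

For $k\ge2$ the feasible points are not isolated, so $r(X_n)\to0$ does not by itself show that the iterates converge. We therefore pass to the pair $(Y_n^*Y_n,Z_n)$, for which the whole feasible set collapses to one fixed point. The linear estimate in the next proof is an instance of the two-subspace analysis of [4], and we prove it directly.

**Proposition 3.** *Suppose that $X_0\in\Omega$, that $\lambda_n=\lambda\in(0,1]$ for all large $n$, and that $r(X_n)\to0$. Then $X_n$ converges in norm to a point $X_\infty=(Y_\infty,H)\in S\cap L$, and*
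$$\limsup_{n\to\infty}\|X_n-X_\infty\|^{1/n}\le\kappa_\lambda:=\sqrt{1-\lambda(2-\lambda)(1-h^2)}.$$
*Moreover, $Y_\infty=Y_0\Theta$ for a $k\times k$ matrix $\Theta$ with $\det\Theta>0$.*

*Proof.* Put $G_n:=Y_n^*Y_n$. The hypothesis gives $\rho_n\to I$ and $W_n\to H$. Hence $Z_n=W_n\rho_n\to H$ and $G_n=\rho_n^2-Z_n^*Z_n\to C$. For large $n$ we have $(G_{n+1},Z_{n+1})=\Phi(G_n,Z_n)$, where
$$\Phi(G,Z):=\big(MGM,\;Z-\lambda(Z\rho^{-1}-H)\big),$$
with $\rho=(G+Z^*Z)^{1/2}$ and $M=(1-\lambda)I+\lambda\rho^{-1}$. The map $\Phi$ is smooth near its fixed point $(C,H)$.

Since $C$ is positive definite, we may use coordinates $\xi=(K,\Lambda)$, with $K$ Hermitian, defined by
$$G=C+CK+KC,\qquad Z=H+\Lambda.$$
Give these coordinates the Hilbert norm $\|\xi\|_C^2:=\operatorname{tr}(KCK)+\|\Lambda\|^2$. Then
$$\rho=I+\sigma(\xi)+O(\|\xi\|_C^2),\qquad \sigma(\xi):=\operatorname{herm}(CK+H^*\Lambda).$$
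It follows that the derivative of $\Phi$ at the fixed point is $\xi\mapsto\xi-\lambda e$, where $e:=(\sigma(\xi),\,\Lambda-H\sigma(\xi))$.

Because $C+H^*H=I$, the map $K'\mapsto(K',HK')$ is an isometry from the Hermitian matrices, with norm $\|\cdot\|$, into this space. Its adjoint is $\sigma$. Thus $\Pi\xi:=(\sigma(\xi),H\sigma(\xi))$ is an orthogonal projection, and $\|\Pi\xi\|_C=\|\sigma(\xi)\|$. The map $P\xi:=(K,0)$ is also an orthogonal projection, and
$$e=P\Pi\xi+(I-P)(I-\Pi)\xi,\qquad f:=\xi-e=P(I-\Pi)\xi+(I-P)\Pi\xi.$$
The inner product of $e$ and $f$ equals that of $\Pi\xi$ and $(I-\Pi)\xi$, which is zero. Also, $f$ has the same norm as
$$P(I-\Pi)\xi-(I-P)\Pi\xi=(I-\Pi)P\xi-\Pi(I-P)\xi,$$
so
$$\|f\|_C^2=\operatorname{tr}(KCK)-\|\operatorname{herm}(CK)\|^2+\|\operatorname{herm}(H^*\Lambda)\|^2.$$
The last term is at most $h^2\|\Lambda\|^2$. Further,
$$(1-h^2)\|K\|^2\le\operatorname{tr}(KCK)\le\|K\|\,\|\operatorname{herm}(CK)\|,$$
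which gives $\|\operatorname{herm}(CK)\|^2\ge(1-h^2)\operatorname{tr}(KCK)$. Hence $\|f\|_C\le h\|\xi\|_C$, and so $\|e\|_C^2\ge(1-h^2)\|\xi\|_C^2$. We conclude that
$$\|\xi-\lambda e\|_C^2=\|\xi\|_C^2-\lambda(2-\lambda)\|e\|_C^2\le\kappa_\lambda^2\|\xi\|_C^2.$$

Fix $\kappa\in(\kappa_\lambda,1)$. As $\xi_n\to0$, we have $\|\xi_{n+1}\|_C\le\kappa\|\xi_n\|_C$ for all large $n$. By (1.2),
$$\|X_{n+1}-X_n\|\le\|\rho_n-I\|+\|Z_n\rho_n^{-1}-H\|=O(\|\xi_n\|_C)=O(\kappa^n).$$
Thus $X_n$ converges, and $\|X_n-X_\infty\|=O(\kappa^n)$. The limit is feasible because $G_n\to C$ and $Z_n\to H$.

Finally, $Y_n=Y_0\Theta_n$, where $\Theta_n:=M_0\cdots M_{n-1}$ has positive determinant. Since $Y_0$ is injective, $\Theta_n$ converges to some $\Theta$. This limit is invertible because $Y_\infty^*Y_\infty=C$ is invertible. $\square$

We can now prove the main result.

**Theorem 1.** *Suppose that $h<1$ and that* (1.1) *holds. Then from every $X_0\in\Omega$ the Douglas-Rachford scheme converges in norm to a point $X_\infty\in S\cap L$, and*
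$$\limsup_{n\to\infty}\|X_n-X_\infty\|^{1/n}\le h.$$
*Condition* (1.1) *holds whenever $h\le3/4$. It also holds whenever $\beta-\alpha\le1$, and in particular for every $h<1$ when $H^*H=h^2I$.*

*Proof.* By (1.1) we may take $\lambda=1$ in Proposition 2(b). Since $V\ge0$, summing over the orbit gives
$$\gamma\sum_{n\ge0}\min\{1,r(X_n)\}\le V(X_0).$$
So $r(X_n)\to0$, and Proposition 3 applies with $\kappa_1=h$.

Suppose $h\le3/4$. Then $t:=\beta(1+h)^2=(1+h)/(1-h)$ lies in $[1,7]$. Using $\beta-\alpha\le\beta-1=h^2\beta$ and the concavity of the logarithm,
$$(1+h)^2(\beta-\alpha)\le\frac9{16}\,t<\frac{2\log8}{7}\,t\le2\log(1+t)=(1+h)^2\omega(h),$$
which is (1.1).

For the last assertion, observe that $\omega(h)>1$ on $[0,1)$, because
$$2\log\frac2{1-h}\ge2\log2+2h+h^2>(1+h)^2.\qquad\square$$

**Remark 2** (the case $k=1$)**.** Here $\Theta$ is a positive number, so the limit is
$$\Big(\sqrt{1-h^2}\;Y_0/\|Y_0\|,\;H\Big).$$
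In the setting of Example 1 this is the conjecture of [8], as proved in [5]. For a circle and a line, the derivative of $T$ at a feasible point is $h$ times a rotation [8]. So the rate in Theorem 1 cannot be improved in general. $\Diamond$

When (1.1) fails, shorter steps restore the descent of $V$.

**Theorem 2.** *Let $H$ be any map with $h<1$, and let $X_0\in\Omega$.*

(a) *If $\lambda_n:=\min\{1,2\mu(X_n)\}$, then $\lambda_n=1$ for all but at most $3V(X_0)$ indices $n$. The iterates converge in norm to a point $X_\infty\in S\cap L$, and $\limsup_n\|X_n-X_\infty\|^{1/n}\le h$.*

(b) *If $\lambda_n\equiv\lambda\in(0,1]$ and $\lambda<\lambda_*$, then the iterates converge in norm to a point $X_\infty\in S\cap L$, and $\limsup_n\|X_n-X_\infty\|^{1/n}\le\kappa_\lambda$. Every $\lambda$ with $0<\lambda\le2\alpha/(\alpha+\beta)$ is admissible.*

*Proof.* (a) By Proposition 2(a), $V(X_n)$ is non-increasing. By Proposition 2(c), it drops by more than $1/3$ whenever $\lambda_n<1$. As $V\ge0$, this happens at most $3V(X_0)$ times. After the last such step, Proposition 2(a) gives $V(X_n)-V(X_{n+1})\ge r(X_n)$. So $r(X_n)\to0$, and Proposition 3 applies with $\lambda=1$.

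(b) Summing Proposition 2(b) over the orbit gives $r(X_n)\to0$, and Proposition 3 applies. The last statement holds because $\omega(h)>0$. $\square$

The rule in (a) needs no spectral information about $H$. The number $\mu(X_n)$ is supplied by the singular value decomposition used to compute $P_S(X_n)$.

For the unaltered scheme and arbitrary $H$ we obtain a criterion and an explicit region of convergence.

**Corollary 2.** *Let $h<1$ and $X_0\in\Omega$. The Douglas-Rachford scheme converges to a feasible point if and only if $\mu(X_n)\ge1/2$ for all large $n$. This is the case if $V(X_n)\le\alpha/4$ for some $n$.*

*Proof.* The condition is necessary because $\mu=1$ on $S$. It is sufficient by Propositions 2(a) and 3.

For the last statement, let $X\in\Omega$ and let $v$ be a unit vector. Put $g:=|Yv|^2$ and $c:=\langle v,Cv\rangle\le1/\alpha$. The number $g/c$ lies between the extreme eigenvalues of $A^{1/2}Y^*YA^{1/2}$. So the first term of (2.2) is at least $\psi(g/c)$, which is at least $(\sqrt{g/c}-1)^2$. The second term of (2.2) is at least $|(Z-H)v|^2/c$. Therefore
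$$\frac{V(X)}\alpha\ge c\,V(X)\ge(\sqrt g-\sqrt c)^2+|Zv-Hv|^2\ge(|Xv|-1)^2.$$
The last step is the triangle inequality for $(\sqrt g,Zv)$ and the unit vector $(\sqrt c,Hv)$.

Thus $V(X)\le\alpha/4$ implies $\mu(X)\ge1/2$, and then $V(TX)\le V(X)$ by Proposition 2(a). Induction completes the proof. $\square$

## 4 The tangential case $H^*H=I$

Here $\widehat H$ is the only feasible point. For a line tangent to the sphere, it is shown in [8] that the iterates converge to a point outside the sphere which projects onto the point of tangency. We prove a matrix counterpart. The monotone sequence $K_n$ below plays the role of the increasing coordinate in [8].

**Theorem 3.** *If $H^*H=I$ and $X_0\in\Omega$, then the Douglas-Rachford scheme converges in norm to $\widehat HK$ for some Hermitian $K\ge I$. The projection of this limit onto either $S$ or $L$ is $\widehat H$.*

*Proof.* Apply Proposition 1 with $A=I$, $B=I$ and $\lambda=1$. Since $C=0$,
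$$Q(X)-Q(TX)=\|JN\|^2+2\operatorname{tr}(D^*D\rho)\ge0.$$
So the sequence $X_n$ is bounded. Put $K_n:=\operatorname{herm}(\widehat H^*X_n)$. By (1.4),
$$K_{n+1}-K_n=I-\operatorname{herm}(H^*W_n)=\tfrac12(U_n-\widehat H)^*(U_n-\widehat H)\ge0.$$
Being increasing and bounded, $K_n$ converges to some $K$, and consequently $U_n\to\widehat H$. As $\rho_n=\operatorname{herm}(U_n^*X_n)$, it follows that $\rho_n\to K$. In particular $K\ge0$, and $X_n=U_n\rho_n\to\widehat HK$.

Suppose that the least eigenvalue of $K$ is smaller than $1$. Choose $\theta$ strictly between that eigenvalue and $1$, and outside the spectrum of $K$. Put $p(x):=\langle x,(\theta I-K)x\rangle$. The form
$$\theta^2p(x)-p(Kx)=\big\langle x,(\theta I-K)^2(\theta I+K)x\big\rangle$$
is positive definite. Hence there is $n_0$ such that $p(\rho_nx)\le\theta^2p(x)$ for all $x$ and all $n\ge n_0$.

Since $Y_{n_0}^*$ is onto, we can choose $y\in\mathcal Y$ with $p(Y_{n_0}^*y)>0$. By (1.3), the vectors $x_n:=Y_n^*y$ satisfy $x_n=\rho_nx_{n+1}$. So $p(x_{n+1})\ge\theta^{-2}p(x_n)$ for $n\ge n_0$, and $p(x_n)\to\infty$. This contradicts the boundedness of $Y_n$. Therefore $K\ge I$, and the statement about projections follows. $\square$

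## 5 Divergence when $h>1$

The argument of [8] for the infeasible case carries over once it is applied to a top singular pair of $H$.

**Proposition 4.** *If $h>1$ and $X_0\in\Omega$, then the Douglas-Rachford iterates satisfy $\|X_n\|\ge n(h-1)-\|X_0\|$.*

*Proof.* Choose unit vectors $v$ and $w$ with $Hv=hw$. By (1.4),
$$\operatorname{Re}\langle(Z_{n+1}-Z_n)v,w\rangle=h-\operatorname{Re}\langle W_nv,w\rangle\ge h-1.$$
Summing over the first $n$ steps gives the result. $\square$

## 6 Behaviour on the singular set

At a non-injective $X$ the closest point of $S$ is not unique. We regard the iteration as breaking down there, as it does at the centre of the sphere when $k=1$.

**Proposition 5.** *Let $h<1$ and $X_0\notin\Omega$, and let $\lambda_n\in(0,1]$ be arbitrary. For as long as the iterates are defined,*
$$\operatorname{dist}(X_n,S\cap L)\ge\sqrt{1-h^2}.$$

*Proof.* By (1.3) the rank of $Y_n$ is constant, so $Y_nv=0$ for some unit vector $v$. For any feasible $(Y,H)$,
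$$\|Y-Y_n\|^2\ge|Yv|^2=\langle v,Cv\rangle\ge1-h^2.\qquad\square$$

So in Theorems 1 and 2 the basin of attraction of the feasible set is exactly $\Omega$.

## 7 Closing remarks

Some restriction on $H$ is needed if the particular function $V$ is to decrease at every unaltered step.

**Example 3** (a step that increases $V$)**.** Let $k=2$, $\mathcal Y=\mathbb R^2$ and $\mathcal Z=\mathbb R$. Take the row vectors $H=(h,\,0)$ and $W=(0.9,\,0.4)$. Put $J:=(I-W^*W)^{1/2}$ and $\rho:=\operatorname{diag}(1,1/4)$. Then $X:=(J,W)\rho$ lies in $\Omega$. Here $A=\operatorname{diag}(\beta,1)$ and $B=\beta$, so (2.3) gives
$$V(X)-V(TX)=\beta\big(2(h-0.9)^2-0.08\big)+c_0,$$
where $c_0$ does not depend on $h$. This tends to $-\infty$ as $h\uparrow1$. $\Diamond$

The example shows a limit of the method. It does not exhibit a non-convergent orbit, and we do not claim that (1.1) is necessary.

**Question 1.** *If $h<1$ and* (1.1) *fails, does the Douglas-Rachford scheme still converge to a feasible point from every $X_0\in\Omega$?*

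By Theorem 1 and Corollary 2, a counterexample would need $k\ge2$, $h>3/4$ and $\mu(X_n)<1/2$ for infinitely many $n$. We have also left untreated the partly tangential case $m<h=1$.

## References

[1] Aragón Artacho, F. J. and Borwein, J. M., "Global convergence of a non-convex Douglas-Rachford iteration," *J. Global Optim.* **57** (2013), 753–769.

[2] Aragón Artacho, F. J., Borwein, J. M., and Tam, M. K., "Douglas-Rachford feasibility methods for matrix completion problems," *ANZIAM J.* **55** (2014), 299–326.

[3] Aragón Artacho, F. J., Borwein, J. M., and Tam, M. K., "Global behavior of the Douglas-Rachford method for a nonconvex feasibility problem," *J. Global Optim.* **65** (2016), 309–327.

[4] Bauschke, H. H., Bello Cruz, J. Y., Nghia, T. T. A., Phan, H. M., and Wang, X., "The rate of linear convergence of the Douglas-Rachford algorithm for subspaces is the cosine of the Friedrichs angle," *J. Approx. Theory* **185** (2014), 63–79.

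[5] Benoist, J., "The Douglas-Rachford algorithm for the case of the sphere and the line," *J. Global Optim.* **63** (2015), 363–380.

[6] Borwein, J. M. and Giladi, O., "Ergodic behaviour of a Douglas-Rachford operator away from the origin," arXiv:1708.09068.

[7] Borwein, J. M., Lindstrom, S. B., Sims, B., Schneider, A., and Skerritt, M. P., "Dynamics of the Douglas-Rachford method for ellipses and p-spheres," *Set-Valued Var. Anal.* **26** (2018), 385–403.

[8] Borwein, J. M. and Sims, B., "The Douglas-Rachford algorithm in the absence of convexity," in *Fixed-Point Algorithms for Inverse Problems in Science and Engineering*, Springer Optim. Appl. **49**, Springer, 2011, 93–109.

[9] Dao, M. N. and Tam, M. K., "A Lyapunov-type approach to convergence of the Douglas-Rachford algorithm for a nonconvex setting," *J. Global Optim.* **73** (2019), 83–112.

[10] Giladi, O., "A remark on the convergence of the Douglas-Rachford iteration in a non-convex setting," arXiv:1609.08751.

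[11] Hesse, R. and Luke, D. R., "Nonconvex notions of regularity and convergence of fundamental algorithms for feasibility problems," *SIAM J. Optim.* **23** (2013), 2397–2419.

[12] Lions, P.-L. and Mercier, B., "Splitting algorithms for the sum of two nonlinear operators," *SIAM J. Numer. Anal.* **16** (1979), 964–979.

[13] Phan, H. M., "Linear convergence of the Douglas-Rachford method for two closed sets," *Optimization* **65** (2016), 369–385.

[14] Tropp, J. A., Dhillon, I. S., Heath, R. W., and Strohmer, T., "Designing structured tight frames via an alternating projection method," *IEEE Trans. Inform. Theory* **51** (2005), 188–209.
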